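\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathcal R}

\begin{document}
\begin{center}
{\Large\bf Online Asymptotic Equivalence of One-Parameter Exponential Family and Normal Data Streams}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
We construct randomized transformations, using no future data, between independent observations from a one-parameter exponential family and independent normal observations. When the baseline is known, they are exact in control. Every control chart for either model therefore has a counterpart for the other with the same false detection probability (FDP). For transient signals of length at most $w$ and strength $O(w^{-1/2})$, the powers of detection (POD) differ by $O(w^{-1/2}(\ln w)^{9/2})$. Next we let the parameter drift from a known initial value along an unknown H\"older curve of smoothness $\beta$, within a compact interval. For every non-normal family and every $\beta>1/2$, the smallest total variation error over $n$ observations has exact order $n^{-(2\beta-1)/(4\beta+2)}$, in both directions. The order is the same for transformations that see the whole sample. For $\beta\le1/2$ the error does not tend to zero. The construction reads Skorokhod embeddings at several speeds simultaneously and needs no strong approximation.
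\end{quote}

\noindent{\bf Key Words:} Exponential family; Le Cam distance; False detection probability; Power of detection; Skorokhod embedding.

\section{Introduction}
Suppose that independent observations $X_1,X_2,\dots$ arrive one at a time and that $X_t$ has density $f_{\theta_t}$, where $f_\theta(x)=f_0(x)\exp(\theta x-c(\theta))$. The dominating measure is arbitrary, so counts are allowed. Throughout, $|\theta_t|\le K$, the function $c$ is finite on an open interval containing $[-K,K]$, and $c(0)=c'(0)=0$, $c''(0)=1$. We write $P_\theta$ for the law of the stream. A transient signal with change time $\nu$, length $L$ and strength $\delta$ is the sequence
\begin{equation}\label{signal}
\theta_t=\delta\,1\{\nu<t\le\nu+L\}.
\end{equation}
The POD of a chart is its probability of an alarm in $(\nu,\nu+L]$, and the FDP is the same probability for $\delta=0$. Letting $\nu\to\infty$ gives the steady state criteria of Wu (2022) and Wu and Siegmund (2022).

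Wu (2022) proposed monitoring such a stream with a windowed adjusted signed likelihood ratio, handled as if it were normal. In his simulations nearly the same alarm limit served several different models. This suggests a question about all charts at once: is sequential detection in an exponential family the same problem as sequential detection of a normal mean?

To make the question precise, let $Q_\theta$ be the law of independent variables
\[
Y_t\sim N(\Gamma(\theta_t),1),\qquad \Gamma(\theta)=\int_0^\theta\sqrt{c''(s)}\,ds .
\]
A \emph{transformation} is a Markov kernel that does not depend on $\theta$. It is \emph{online} if its $t$th output is a function of the first $t$ inputs and of independent random numbers. We look for online transformations $\T$ and $\T'$ that make $\|\T P_\theta-Q_\theta\|$ and $\|\T'Q_\theta-P_\theta\|$ small, where $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The first carries every normal chart to the exponential family. The second carries over every bound on what normal charts can achieve.

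Transforming the observations separately does not work. If $Y$ is obtained from one $X$ and is $N(0,1)$ in control, its mean is $\theta E_0(XY)+O(\theta^2)$, and $E_0(XY)<1$ unless $X$ is normal. A fixed fraction of the signal is lost. Transforming sums over long blocks repairs this, but delays the signal.

Without the online restriction, the question belongs to the theory of asymptotic equivalence (Le Cam (1986), Nussbaum (1996)). Grama and Nussbaum (1998) proved that the two models are asymptotically equivalent for H\"older curves of smoothness $\beta>1/2$. They used a functional form of the coupling of Koml\'os, et al.\ (1975). Brown, et al.\ (2004) gave explicit transformations for Poisson processes, and Ray and Schmidt-Hieber (2018) found the order of the Le Cam distance in that case for $1/2<\beta\le1$. These constructions pass from sums over long intervals to sums over short ones, so they need future data. Sequential experiments are compared in Le Cam (1986, Chapter 13), Greenshtein (1996) and Norberg (2002). Bartl, et al.\ (2025) couple a random walk and Brownian motion while nearly respecting their filtrations, and Conover, et al.\ (2017) give an online normal scores transformation. We know of no earlier online equivalence theorem for a time-varying parameter.

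In Section 2 we construct $\T$ and $\T'$ and prove one inequality from which all our upper bounds follow. In Section 3 the baseline is known. There the FDP is preserved exactly, and the POD is preserved within $O(w^{-1/2}(\ln w)^{9/2})$ for $L\le w$ and $\delta=O(w^{-1/2})$, uniformly in $\nu$. In Section 4 the baseline drifts from a known initial value along an unknown H\"older curve, and a weak transient signal may be added. For the drift alone the error is $O(n^{-(2\beta-1)/(4\beta+2)})$ for every $\beta>1/2$. In Section 5 we show that for a non-normal family this order cannot be improved even by using the whole sample, and that equivalence fails for $\beta\le1/2$. Thus working online costs at most a constant factor. To our knowledge, the exact order is new for offline transformations as well, for general families and for $\beta>1$.

\section{Online Transformations}
The idea is to turn each observation into a piece of Brownian path whose drift is nearly the desired normal mean. The pieces have random durations, and $m$ of them last $m+O_p(\sqrt m)$ in total. To produce output at a constant rate, we hold back a fraction of about $m^{-1/2}$ of the material for about $m$ steps, and we do this at every scale. Old and new material are read simultaneously and added, so their drifts are averaged.

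We write $D(P\|Q)$ for relative entropy and $\|\cdot\|_p$ for the $L^p$ norm. Fix $K'>K$ such that $c$ is finite on a neighborhood of $[-K',K']$. In Sections 2 and 3, constants $C$ depend only on the family, $K$ and $K'$.

\subsection{Records}
For a pilot value $\lambda\in[-K',K']$, put $\sigma_\lambda=\sqrt{c''(\lambda)}$ and $Z=(X-c'(\lambda))/\sigma_\lambda$. Let $F_\lambda$ be the law of $Z$ when $X$ has density $f_\lambda$. Let $(U,V)$ have the law
\[
\pi_\lambda(du,dv)=\frac{(v-u)F_\lambda(du)F_\lambda(dv)}{\int z^+F_\lambda(dz)},\qquad u<0<v,
\]
with the remaining mass $F_\lambda(\{0\})$ at $(0,0)$. Let $\xi$ be the exit time from $(U,V)$ of an independent standard Brownian motion $B$. Skorokhod's embedding theorem states that $B(\xi)\sim F_\lambda$ and $E\xi=1$ (Kallenberg (2002, Chapter 14)). We call $(U,V,B|_{[0,\xi]})$ a \emph{record} and $\xi$ its duration.

Given an observation $X$, we draw its record from the conditional law given $B(\xi)=Z$. If $Z\ne0$, one endpoint is $Z$. The other is drawn on the opposite side of zero with law proportional to $|z|F_\lambda(dz)$, and the path is Brownian motion conditioned to exit at $Z$. Let $\R_{\lambda,\theta}$ be the law of the record when $X$ actually has density $f_\theta$.

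\medskip
\noindent{\bf Lemma 1.} {\it Let $|\lambda|,|\theta|\le K'$ and $\zeta=\Gamma(\theta)-\Gamma(\lambda)$. Under $\R_{\lambda,\theta}$ the following hold.

(a) $\|\xi\|_p\le Cp^3$ for all $p\ge1$, and $|E\xi-1|\le C|\zeta|$.

(b) The law of $(U,V)$ has relative entropy at most $C\zeta^4$ with respect to $\pi_\lambda$.

(c) Given $(U,V)$, the path is a diffusion with unit variance and bounded drift $b$, stopped on exit, and $E\int_0^\xi(b(B(a))-\zeta)^2da\le C\zeta^4$.}

\medskip
\noindent{\em Proof.} Put $\eta=\sigma_\lambda(\theta-\lambda)$, so that $|\eta|\le C|\zeta|$ and $|\eta-\zeta|\le C\zeta^2$. The density of $\R_{\lambda,\theta}$ with respect to $\R_{\lambda,\lambda}$ is $\exp(\eta B(\xi)-\psi)$, where $\psi$ is a constant in $[0,C\eta^2]$. For positive densities $p,q$ we shall use
\begin{equation}\label{pq}
|p-q|\le(p+q)\,|\ln(p/q)| .
\end{equation}

(a) The variable $Z$ has exponential tails uniformly in $\lambda$ and $\theta$, and $\int z^+F_\lambda(dz)$ is bounded away from zero. Hence $\Delta=V-U$ satisfies $\|\Delta\|_p\le Cp$. Given the endpoints and the side of exit, the distance of the path from the other endpoint is a three-dimensional Bessel process. So $\xi$ is stochastically at most $\Delta^2$ times the time that this process takes to go from $0$ to $1$. That time has an exponential moment, which gives $\|\xi\|_p\le Cp^3$. Multiplying (\ref{pq}) by $\xi$ and integrating gives $|E\xi-1|\le C|\eta|$.

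(b) Let $h$ be the affine function with $h(U)=e^{\eta U}$ and $h(V)=e^{\eta V}$, taking $h=1$ if $\Delta=0$. The density of $(U,V)$ with respect to $\pi_\lambda$ is $h(0)e^{-\psi}$. Jensen's inequality and Hoeffding's lemma give $0\le\ln h(0)\le\eta^2\Delta^2/8$. Relative entropy is at most $\int(p-q)\ln(p/q)$, and by (\ref{pq}) this is at most $\int(p+q)\ln^2(p/q)\le C\eta^4$.

(c) Given $(U,V)$, the path has density $h(B(\xi))/h(0)$ with respect to stopped Brownian motion. It is therefore the $h$-transform, with drift $b=h'/h$. By the mean value theorem, $b(x)=\eta e^{\eta(y-z)}$ for some $y,z\in[U,V]$. If $|\eta|\Delta\le1$, this gives $|b-\eta|\le2\eta^2\Delta$. If $|\eta|\Delta>1$, we compute in two ways the relative entropy with respect to stopped Brownian motion with drift $\eta$:
\[
\tfrac12E\Big[\int_0^\xi(b-\eta)^2da\,\Big|\,U,V\Big]=-\ln h(0)+\tfrac12\eta^2E[\xi\,|\,U,V]\le C\eta^2\Delta^2 .
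\]
In both cases the left side is at most $C\eta^4\Delta^4$. Take expectations and use $|\eta-\zeta|\le C\zeta^2$. \qed

\subsection{The Reading Schedule}
Fix $J\ge1$ and put $m_j=4^j$, $m=m_J$, and
\[
\epsilon_j=\min\{1,\;2^{-j}(J+1-j)^4\},\qquad 0\le j\le J .
\]
Define speeds $r_j=\epsilon_{j-1}-\epsilon_j$ for $1\le j\le J$ and $r_{J+1}=\epsilon_J=m^{-1/2}$. They are nonnegative and sum to one. For $1\le j\le J$,
\begin{equation}\label{speed}
r_j\le\epsilon_{j-1}\le32\epsilon_j\le16\cdot2^l\,l^4m^{-1/2},\qquad l=J+1-j .
\end{equation}
A $j$-block is a set $\{(k-1)m_j+1,\dots,km_j\}$ with $k$ an integer. Let $I_j(t)$ be the $j$-block containing $t-2m_j$. Then
\begin{equation}\label{block}
I_j(t)\subset(t-3m_j,\;t-m_j).
\end{equation}

Each index $i\ge1$ will carry a path of finite duration, and there are $J+1$ \emph{readers}. During step $t$, reader $j\le J$ moves at speed $r_j$ through the unread parts of the paths in $I_j(t)$, in the order of their indices, and reports the increments. If nothing unread is there, it reads a fresh standard Brownian motion at the same speed. Reader $J+1$ always reads a fresh Brownian motion. By (\ref{block}), the readers work on disjoint blocks in each step, and every index is visited by readers $1,\dots,J$ in that order.

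A \emph{pilot rule} specifies $\lambda_t\in[-K',K']$ as a measurable function of $(X_i:1\le i\le t-4m)$. It defines two online transformations.

\medskip
\noindent{\bf From $X$ to $Y$ (the transformation $\T$).} Path $i$ is the path in the record of $X_i$ with pilot $\lambda_i$. Its duration is $\xi_i$. In step $t$, run all readers for one unit of time. Output $Y_t=\Gamma(\lambda_t)$ plus the sum of all increments read.

\medskip
\noindent{\bf From $Y$ to $X$ (the transformation $\T'$).} The pilots are computed from the outputs. Path $i$ is a Brownian bridge on $[0,1]$ from $0$ to $Y_i-\Gamma(\lambda_i)$. In step $t$, draw $(U_t,V_t)$ from $\pi_{\lambda_t}$. Let $B_t(a)$ be the sum of all increments read in the first $a$ units of time of this step. Run the readers until the time $\xi_t$ at which $B_t$ leaves $(U_t,V_t)$. Output $X_t=c'(\lambda_t)+\sigma_{\lambda_t}B_t(\xi_t)$.

\medskip
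Put $\zeta_t=\Gamma(\theta_t)-\Gamma(\lambda_t)$ for $t\ge1$ and $\zeta_t=0$ for $t\le0$. By the \emph{record model} we mean the law of the records drawn by $\T$ under $P_\theta$. In this model, record $t$ has conditional law $\R_{\lambda_t,\theta_t}$ given the $\sigma$-field $\mathcal G_{t-1}$ of the earlier records.

Say that reader $j\le J$ is \emph{short} in step $t$ if $I_j(t)$ consists of positive indices and the reader nevertheless reads a positive amount of fresh Brownian motion. Let
\[
\rho_t=r_{J+1}+\sum_{j=1}^Jr_j\,1\{\text{reader $j$ is short in step $t$}\}.
\]
For each transformation, $\rho_t$ is a deterministic function of $\xi_1,\dots,\xi_t$.

\medskip
\noindent{\bf Lemma 2.} {\it For either of these two functions, under the record model,}
\[
\sum_{t=1}^nE[(1+\xi_t)\rho_t^2\zeta_t^2]\le C\sum_{t=1}^n\big(\|\zeta_t\|_4^4+m^{-1}\|\zeta_t\|_4^2\big).
\]

\noindent{\em Proof.} Suppose reader $j$ is short in step $t$, and let $I=I_j(t)$. No higher reader has yet visited $I$. A reader $k\le j$ works inside $I$ exactly during the steps in $I+2m_k$, and $r_1+\dots+r_j=1-\epsilon_j$. Comparing the material in $I$ with the amount requested gives
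\[
\sum_{i\in I}\xi_i<(1-\epsilon_j)m_j\quad\text{for }\T,\qquad
\sum_{k\le j}r_k\sum_{i\in I+2m_k,\;i\le t}\xi_i>m_j\quad\text{for }\T'.
\]
In both cases $|\sum_ia_i(\xi_i-1)|>\epsilon_jm_j$, with deterministic weights $a_i\in[0,1]$ supported on the positive integers in $(t-3m_j,t]$. Put
\[
M_j=\sum_ia_i\big(\xi_i-E[\xi_i|\mathcal G_{i-1}]\big),\qquad
\zeta_t^*=\max_{1\le k\le J}\frac1{m_k}\sum_{t-3m_k<i\le t}|\zeta_i| .
\]
By Lemma 1(a), either $|M_j|>\epsilon_jm_j/2$ or $\epsilon_j<C\zeta_t^*$. Telescoping and (\ref{speed}) show that $\sum_{j\le J}r_j1\{\epsilon_j<x\}\le32x$ for $x\ge0$. Hence
\[
\rho_t\le\rho_t'+C\zeta_t^*,\qquad \rho'_t=m^{-1/2}+\sum_{j=1}^Jr_j1\{|M_j|>\epsilon_jm_j/2\}.
\]

Martingale differences satisfy $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$ for $p\ge2$ (Rio (2009)). So $\|M_j\|_p\le Cp^{7/2}\sqrt{m_j}$. If $r_j>0$, then $\epsilon_j<1$ and $\epsilon_jm_j=l^4\sqrt{m_j}$. Markov's inequality with $p=l+1$ then gives $P(|M_j|>\epsilon_jm_j/2)\le(C/\sqrt l)^{l+1}$. By (\ref{speed}),
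\[
\|\rho_t'\|_8\le m^{-1/2}\Big(1+16\sum_{l\ge1}2^ll^4(C/\sqrt l)^{(l+1)/8}\Big)\le Cm^{-1/2}.
\]
H\"older's inequality now bounds $E[(1+\xi_t)\rho_t'^2\zeta_t^2]$ by $Cm^{-1}\|\zeta_t\|_4^2$.

Finally, $\zeta_t$ and $\zeta_t^*$ are $\mathcal G_{t-1}$-measurable and $E[\xi_t|\mathcal G_{t-1}]\le C$. The Cauchy--Schwarz and Hardy--Littlewood maximal inequalities give $\sum_{t\le n}(\zeta_t^*\zeta_t)^2\le C\sum_{t\le n}\zeta_t^4$. This completes the proof. \qed

\subsection{The Basic Inequality}
For a sequence $v$ that vanishes at $t\le0$, define
\[
\omega_jv(t)=\max_{t-3m_j\le i\le t}|v_i-v_t|,\qquad \Omega v(t)=\sum_{j=1}^Jr_j\,\omega_jv(t).
\]

\noindent{\bf Theorem 1.} {\it For every $J$, every pilot rule, every sequence $\theta$ in $[-K,K]$ and every $n$, the laws of the first $n$ coordinates satisfy
\begin{equation}\label{main}
D(\T P_\theta\|Q_\theta)+D(P_\theta\|\T'Q_\theta)\le C\sum_{t=1}^n\Big(\|\zeta_t\|_4^4+\frac{\|\zeta_t\|_4^2}{m}+\|\Omega\zeta(t)\|_2^2\Big),
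\end{equation}
where the norms are taken under $P_\theta$.}

\medskip
\noindent{\em Proof.} We begin with $\T$. Let step $t$ occupy the time interval $(t-1,t]$. Let $\mathcal F_u$ be generated by everything read up to time $u$, by the pairs $(U_i,V_i)$ with $i\le u$, and by the complete records with $i\le u-3m$. By (\ref{block}), no reader returns to these last records. The pilot $\lambda_t$ is $\mathcal F_{t-1}$-measurable.

We claim that, given $\mathcal F_u$, the unread parts of the records with $u-3m<i\le u$ are independent, and each continues as the diffusion of Lemma 1(c) from the point reached. Suppose this holds at time $t-1$. During step $t$ the readers work on disjoint, deterministic sets of records. Each reads its records one after another at a fixed speed. The amount read from a record by time $u$ is thus determined by $\mathcal F_{t-1}$, the preceding records in its block and its own exit time. By the Markov property the claim persists throughout the step. For the same reason, the martingale parts of the readers' reports are independent Brownian motions with variance rates $r_j$.

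At time $t$ one old record is disclosed. By conditional independence, this does not change the law of the others. Also record $t$ is added, and it has law $\R_{\lambda_t,\theta_t}$ given all earlier variables. The claim follows by induction.

Let $W$ accumulate all reported increments, together with the drift $\Gamma(\lambda_t)$ in step $t$. Then $Y_t=W(t)-W(t-1)$. Let $b_j(u)$ be the drift of the path that reader $j$ is reading at time $u$, which is zero for a fresh Brownian motion. Since $\sum r_j=1$, the process $W$ is a standard $\mathcal F_u$-Brownian motion plus a drift. In step $t$ this drift equals
\[
\Gamma(\theta_t)+e(u),\qquad e(u)=\sum_{j=1}^{J+1}r_j(b_j(u)-\zeta_t).
\]
The law of a Brownian motion with an adapted drift $e$ has relative entropy at most $\frac12E\int e^2$ with respect to Wiener measure (Lehec (2013, Proposition 1)). Therefore $D(\T P_\theta\|Q_\theta)\le\frac12E\int_0^ne(u)^2du$.

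If reader $j$ is on record $i_j$, then $|\zeta_{i_j}-\zeta_t|\le\omega_j\zeta(t)$. If its block has nonpositive indices, then $|b_j-\zeta_t|=|\zeta_t|\le\omega_j\zeta(t)$. Otherwise the reader is short or $j=J+1$. So for almost every $u$,
\begin{equation}\label{err}
|e(u)|\le\sum_{j\text{ on a record}}r_j|b_j(u)-\zeta_{i_j}|+\Omega\zeta(t)+\rho_t|\zeta_t| .
\end{equation}
The square of the first sum is at most $\sum r_j(b_j-\zeta_{i_j})^2$. Reader $j$ advances by $r_j\,du$, and nothing is read twice. The integral of this square over $[0,n]$ is thus at most $\sum_{i\le n}\int_0^{\xi_i}(b-\zeta_i)^2da$, where $b$ is the drift of record $i$. Lemmas 1(c) and 2 give the bound for $\T$.

Now consider $\T'$ with input law $Q_\theta$. Given all earlier variables, path $i$ is a Brownian motion with drift $\zeta_i$. Given everything read and all pairs $(U,V)$ drawn before step $t$, the unread parts are independent Brownian motions with these drifts. This follows by induction from the strong Markov property, because each step ends at a stopping time of the readers' joint report.

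All paths have duration one. Hence the index under reader $j$ at time $a$ of step $t$ is determined by $a$ and $\xi_1,\dots,\xi_{t-1}$. Given the earlier triples $(U_i,V_i,B_i|_{[0,\xi_i]})$, the pair $(U_t,V_t)$ therefore has law $\pi_{\lambda_t}$, and $B_t$ is a Brownian motion with the bounded, nonrandom drift
\[
d_t(a)=\sum_{j\text{ on a path }i_j}r_j\zeta_{i_j}.
\]
As in (\ref{err}), $|d_t(a)-\zeta_t|\le\Omega\zeta(t)+\rho_t|\zeta_t|$ for almost every $a<\xi_t$.

We compare this law of the triples with the record model. In both, $X_1,\dots,X_n$ is the same function of the triples. The chain rule for relative entropy, Lemma 1(b) and Girsanov's formula give
\[
D(P_\theta\|\T'Q_\theta)\le\sum_{t=1}^nE\Big[C\zeta_t^4+\frac12\int_0^{\xi_t}(b-d_t(a))^2da\Big],
\]
with the expectation under the record model. The integral is at most
\[
3\int_0^{\xi_t}(b-\zeta_t)^2da+3\xi_t(\Omega\zeta(t))^2+3\xi_t\rho_t^2\zeta_t^2 .
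\]
Since $\Omega\zeta(t)$ is $\mathcal G_{t-1}$-measurable, Lemmas 1 and 2 finish the proof. \qed

\section{FDP and POD with a Known Baseline}
We first take the constant pilot $\lambda_t=0$. The only design parameter is then a window width $w$.

\medskip
\noindent{\bf Theorem 2.} {\it For every $w\ge2$ there are online transformations $\T$ and $\T'$ with $\T P_0=Q_0$ and $\T'Q_0=P_0$, such that for every signal (\ref{signal}) with $\nu\ge0$, $L\ge1$ and $|\delta|\le K$, the laws of the infinite streams satisfy}
\begin{equation}\label{trans}
\|\T P_\theta-Q_\theta\|+\|\T'Q_\theta-P_\theta\|\le\varepsilon:=C|\delta|\Big((\ln w)^{9/2}+|\delta|\sqrt L+\sqrt{L/w}\Big).
\end{equation}

\noindent{\em Proof.} Take $\lambda_t=0$ and $w\le m<4w$. Let $S=(\nu,\nu+L]$, so that $\zeta=\Gamma(\delta)1_S$. For the unit step $v=1_{(\nu,\infty)}$ and $x\ge1$, the value $\Omega v(\nu+x)$ is the sum of the $r_j$ with $j\le J$ and $3m_j\ge x$. This sum is at most $\epsilon_{j-1}$, where $j$ is the first such index. Since $1_S$ is a difference of two steps,
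\begin{equation}\label{step}
\sum_t(\Omega1_S(t))^2\le4\sum_{j=1}^J3m_j\epsilon_{j-1}^2\le CJ^9 .
\end{equation}
The right side of (\ref{main}) is thus at most $C(L\delta^4+L\delta^2/w+\delta^2\ln^9w)$, for every $n$. Pinsker's inequality and $n\to\infty$ give (\ref{trans}). The case $\delta=0$ gives exactness. \qed

\medskip
A chart, possibly randomized, is an online transformation whose outputs are alarm indicators. Composing it with $\T$ or $\T'$ gives another chart, and we obtain the following.

\medskip
\noindent{\bf Corollary 1.} {\it Every chart for either model has a randomized counterpart for the other with exactly the same in-control law of the alarm sequence. For every $(\nu,L,\delta)$ their PODs differ by at most $\varepsilon$. Consequently, under any constraint on the in-control law of the alarms, the suprema of the POD over randomized charts in the two models differ by at most $\varepsilon$. This holds for a given $\nu$, for the infimum over $\nu$, and for the lower limit as $\nu\to\infty$.}

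\medskip
The constraint may concern the FDP, the average run length or a conditional false alarm probability, at any level. The counterpart does not depend on $(\nu,L,\delta)$. For $L\le w$ and $\delta=O(w^{-1/2})$ we have $\varepsilon=O(w^{-1/2}(\ln w)^{9/2})$. Thus moving average, CUSUM and Shiryayev--Roberts charts can be run on the output of $\T$ with their normal alarm limits. In this range of signals, a chart that is optimal for the normal model has a nearly optimal counterpart in every family considered here.

\medskip
\noindent{\bf Example 1.} (Rate change) For standardized exponential observations, $c(\theta)=-\theta-\ln(1-\theta)$ and $\Gamma(\theta)=-\ln(1-\theta)$. Multiplying the original mean by $q$ corresponds to a normal mean shift of $\ln q$.

\medskip
\noindent{\bf Example 2.} (Variance change) For standardized squares of centered normal observations, $c''(\theta)=(1-\sqrt2\theta)^{-2}$. Multiplying the original variance by $q$ corresponds to a normal mean shift of $(\ln q)/\sqrt2$.

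\section{Detection with an Unknown Drifting Baseline}
We now let the baseline move by an amount of order one during $n$ observations. For $\beta,M>0$ put $d=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,M)$ consist of the $d$ times differentiable functions $g:(-\infty,1]\to[-K,K]$ that vanish on $(-\infty,0]$ and satisfy
\[
|g^{(d)}(x)-g^{(d)}(y)|\le M|x-y|^{\beta-d}.
\]
The vanishing condition says that the process is in control when monitoring begins. From now on constants may also depend on $\beta$ and $M$.

\medskip
\noindent{\bf Theorem 3.} {\it Let $\beta>1/2$. For every $n\ge2$ there are online transformations $\T$ and $\T'$ of $n$ observations with the following property. Whenever
\[
\theta_t=g(t/n)+\delta\,1\{\nu<t\le\nu+L\}\in[-K,K],\qquad g\in\mathcal H(\beta,M),\quad 0\le\nu<\nu+L\le n,
\]
we have}
\[
\|\T P_\theta-Q_\theta\|+\|\T'Q_\theta-P_\theta\|\le C\Big(n^{-\frac{2\beta-1}{4\beta+2}}+\delta^2\sqrt L+|\delta|(\ln n)^{9/2}\Big).
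\]

\noindent{\em Proof.} We may assume that $n$ is large. Choose $m=4^J$ within a factor of four of $n^{2\beta/(2\beta+1)}$, so that $(m/n)^\beta\le Cm^{-1/2}$. Put $\gamma=\min(\beta,1)$. Since $\gamma>1/2$, (\ref{speed}) gives
\begin{equation}\label{sum}
\sum_{j=1}^Jr_j(m_j/m)^\gamma\le Cm^{-1/2}\sum_{l\ge1}l^42^{-(2\gamma-1)l}\le Cm^{-1/2}.
\end{equation}

Choose weights $k_i$, supported on $4m\le i\le5m$, with
\[
\sum_ik_i=1,\quad\sum_ik_ii^s=0\ \ (1\le s\le d),\quad|k_i|\le\frac Cm,\quad|k_{i+1}-k_i|\le\frac C{m^2}.
\]
To obtain them, let $mk_i$ be the value at $i/m$ of a fixed smooth nonnegative bump on $(4,5)$ times a polynomial of degree $d$. The linear system for the coefficients converges to a nonsingular one as $m\to\infty$.

Let $\Psi:\mathbb R\to[-K',K']$ have two bounded derivatives and agree with the inverse of $c'$ on $c'([-K,K])$. Put $x_t=c'(\theta_t)$, and $X_t=x_t=0$ for $t\le0$. Our pilot rule is
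\[
\lambda_t=\Psi\big((k*X)_t\big),\qquad (k*X)_t=\sum_ik_iX_{t-i}.
\]
With $G=\Gamma\circ\Psi$ and $e=x-k*X$, we have $\zeta_t=G(x_t)-G(x_t-e_t)$. Since $G'$ and $G''$ are bounded,
\begin{equation}\label{ze}
|\zeta_t|\le C|e_t|,\qquad \Omega\zeta(t)\le C\,\Omega e(t)+C|e_t|\,\Omega x(t).
\end{equation}
Write $x=x^0+v$, where $x^0_t=c'(g(t/n))$. Then
\[
e=e^0+v-k*v,\qquad e^0=(x^0-k*x^0)-k*(X-x).
\]

The function $c'\circ g$ lies in a fixed H\"older ball of smoothness $\beta$. By Taylor's theorem, the bias $x^0-k*x^0$ is $O((m/n)^\beta)$. If $\beta\le1$, its oscillation $\omega_j$ is $O((m_j/n)^\beta)$. If $\beta>1$, Taylor's theorem applied to the derivative shows that its one-step differences are $O((m/n)^\beta/m)$. The noise $k*(X-x)$ has $L^4$ norm $O(m^{-1/2})$, and its one-step differences have $L^2$ norm $O(m^{-3/2})$. Hence
\[
\|e_t^0\|_4\le Cm^{-1/2},\qquad\|\omega_je^0(t)\|_2\le Cm^{-1/2}(m_j/m)^\gamma,\qquad\omega_jx^0(t)\le C(m_j/m)^\gamma .
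\]
By (\ref{sum}), $\|\Omega e^0(t)\|_2\le C/m$ and $\Omega x^0(t)\le Cm^{-1/2}$.

For the signal part, $|v|\le C|\delta|1_S$ with $S=(\nu,\nu+L]$. If $i$ and $t$ both lie in $S$, then $|v_i-v_t|\le C|\delta|\,|g(i/n)-g(t/n)|$. So
\[
\Omega v\le C|\delta|\big(\Omega1_S+m^{-1/2}1_S\big),\qquad\Omega(k*v)\le|k|*\Omega v .
\]
Young's inequality and (\ref{step}) now give
\[
\sum_{t\le n}\|e_t\|_4^4\le C\Big(\frac n{m^2}+L\delta^4\Big),\qquad
\sum_{t\le n}\big(\Omega v(t)+\Omega(k*v)(t)\big)^2\le C\delta^2\Big(J^9+\frac Lm\Big).
\]
Since $\|e_t\|_2\le C$, (\ref{ze}) also gives
\[
\|\Omega\zeta(t)\|_2\le C\big(m^{-1}+\Omega v(t)+\Omega(k*v)(t)+m^{-1/2}\|e_t\|_4\big).
\]
Using $a^2/m\le a^4+m^{-2}$ and $L\le n$, we bound the right side of (\ref{main}) by $C(n/m^2+L\delta^4+\delta^2\ln^9n)$. Here $n/m^2\le Cn^{-(2\beta-1)/(2\beta+1)}$, and Pinsker's inequality completes the proof. \qed

\medskip
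\noindent{\bf Remark.} The bound concerns the whole stream. It therefore transfers any stopping rule, together with any estimate or decision made at the stopping time, with that error in every probability. With a drifting baseline, false alarm probabilities are preserved within this error and are no longer exact.

\section{Lower Bounds}
In this section transformations may use the whole sample. We find a small difference between the models in one testing problem, and amplify it by counting errors over many such problems. This device comes from Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018).

Fix $\theta^*\in(-K,K)$, $a>0$, and a continuous function $\varphi:[0,1]\to[0,1]$ that equals one on some interval. For $w$ observations consider
\begin{equation}\label{test}
H_0:\theta_t=\theta^*,\qquad H_1:\theta_t=\theta^*+\frac{a\varphi(t/w)}{\sigma_{\theta^*}\sqrt w},\qquad1\le t\le w .
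\end{equation}
Give $H_0$ prior odds $e^x$. Let $p_w(x)$ and $q_w(x)$ be the Bayes error probabilities in the exponential family and in the normal model.

\medskip
\noindent{\bf Lemma 3.} {\it For each fixed $x$, $q_w(x)$ has a limit in $(0,1)$ as $w\to\infty$, and there is $A(x)>0$ such that}
\[
\sqrt w\,\big(p_w(x)-q_w(x)\big)\to-c'''(\theta^*)\,x\,A(x).
\]

\noindent{\em Proof.} Let $\Lambda$ be the log-likelihood ratio in the exponential family, and let $H(z)=Ee^{z\Lambda}$ under $H_0$. Put $z=\frac12+\mathrm is$. Fourier inversion of $e^{-|y|/2}$ gives
\begin{equation}\label{four}
(1+e^x)p_w(x)=E\min(e^x,e^\Lambda)=\frac1{2\pi}\int\frac{e^{(1-z)x}H(z)}{z(1-z)}\,ds .
\end{equation}
The same formula holds for $q_w$, with the corresponding function $\tilde H$.

Put $\eta_t=a\varphi(t/w)/\sqrt w$, $v=\sum\eta_t^2$, $y=\sum\eta_t^3$ and $\kappa=c'''(\theta^*)/\sigma_{\theta^*}^3$. Both $v$ and $y\sqrt w$ have positive limits. The normal mean shifts are $\eta_t+\kappa\eta_t^2/4+O(\eta_t^3)$, so
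\[
\ln\tilde H(z)=\tfrac12(z^2-z)\big(v+\kappa y/2+O(1/w)\big).
\]
The normal testing problem thus has a nondegenerate limit, which proves the first assertion. For a small fixed $s_0>0$ and $|s|\le s_0\sqrt w$,
\[
\ln H(z)=\tfrac12(z^2-z)v+\tfrac16\kappa y(z^3-z)+O(|z|^4/w).
\]
Subtracting and exponentiating, we obtain in this range
\[
\frac{H(z)-\tilde H(z)}{z(1-z)}=-\frac{\mathrm i\kappa ys}{6}\,\tilde H(z)+O\Big(\frac{(1+s^4)e^{-vs^2/4}}{w}\Big).
\]

Outside this range the contribution of $\tilde H$ is exponentially small. Substituting $s=u\sqrt w$, the contribution of $H$ is at most
\[
Cw^{-1/2}\int_{|u|>s_0}|H(\tfrac12+\mathrm iu\sqrt w)|\,u^{-2}du .
\]
Here $H$ is a product of $w$ factors of modulus at most one. A positive proportion of them have $\varphi(t/w)=1$. Their common modulus tends to $|\int e^{\mathrm iauz'}F_{\theta^*}(dz')|$, which is less than one for all but countably many $u$. By dominated convergence the contribution is $o(w^{-1/2})$, also for lattice families.

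Evaluating the remaining Gaussian integral in (\ref{four}) gives
\[
(1+e^x)\big(p_w(x)-q_w(x)\big)=-\frac{\kappa yx}{6v}\,\frac{e^{x/2-v/8-x^2/(2v)}}{\sqrt{2\pi v}}+o(w^{-1/2}).
\]
This proves the lemma. \qed

\medskip
\noindent{\bf Theorem 4.} {\it In each case below there is $c_0>0$ such that, for all large $w$ or $n$, the stated lower bound holds for both $\sup_\theta\|\T P_\theta-Q_\theta\|$ and $\sup_\theta\|\T'Q_\theta-P_\theta\|$, for all transformations $\T,\T'$, online or not.

(a) Suppose $c'''(0)\ne0$. Let $\theta$ range over the zero sequence and one signal (\ref{signal}) with $L=w$ and $\delta=w^{-1/2}$. The lower bound is $c_0w^{-1/2}$.

(b) Suppose $f_0$ is not normal, and let $\beta,M>0$. Let $\theta_t=g(t/n)$, $t\le n$, with $g$ ranging over $\mathcal H(\beta,M)$. The lower bound is $c_0\min\{1,n^{-(2\beta-1)/(4\beta+2)}\}$.}

\medskip
\noindent{\em Proof.} We treat $\T$ and call its maximal error $\varepsilon$. For $\T'$, exchange $p_w$ and $q_w$ and reverse the sign of $x$.

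(a) Take $\theta^*=0$, $a=1$ and $\varphi=1$. Observations outside the signal interval carry no information. Applying the normal Bayes test to the output of $\T$ shows that $p_w(x)\le q_w(x)+\varepsilon$. By Lemma 3, one of $x=\pm1$ gives $p_w-q_w\ge c_0w^{-1/2}$.

(b) The function $c$ is analytic and not quadratic, so $c'''(\theta^*)\ne0$ for some arbitrarily small $\theta^*$. Choose such a $\theta^*$ and a smooth $g_0\in\mathcal H(\beta,M/2)$ that equals $\theta^*$ on $[1/2,1]$. Take $\varphi$ smooth with support in $(0,1)$, and put $w=\lceil n^{2\beta/(2\beta+1)}\rceil$.

Place $N=\lfloor n/(2w)\rfloor$ disjoint blocks of $w$ observations in the second half of the sample. On each block either keep $g_0$ or add the bump in (\ref{test}). Since $w^{-1/2}(n/w)^\beta\le1$, all the resulting curves lie in $\mathcal H(\beta,M)$ if $a$ is a small constant. Choose the hypotheses independently, with prior odds $e^x$. By Lemma 3 we can take $x=\pm1$ so that $p_w-q_w\ge c_1w^{-1/2}$ with $c_1>0$.

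Given the data, the $N$ hypotheses remain independent. For any rule that guesses them from the $X_t$, the errors are conditionally independent given the data and the rule's random numbers. Each error is at least as likely as under the Bayes guess. The number of errors is therefore stochastically at least $\mathrm{Bin}(N,p_w)$. In the normal model the Bayes guesses make $\mathrm{Bin}(N,q_w)$ errors. Applying these guesses to the output of $\T$ gives, for every $k$,
\[
\varepsilon\ge P(\mathrm{Bin}(N,q_w)\le k)-P(\mathrm{Bin}(N,p_w)\le k)=\int_{q_w}^{p_w}N\,P(\mathrm{Bin}(N-1,p)=k)\,dp .
\]
Take $k=\lfloor Nq_w\rfloor$. By Stirling's formula, the integrand is at least $c_2\sqrt N$ for $0\le p-q_w\le N^{-1/2}$, where $c_2>0$. Hence $\varepsilon\ge c_2\min\{1,c_1\sqrt{N/w}\}$. Finally, $\sqrt{N/w}$ has order $n^{-(2\beta-1)/(4\beta+2)}$. \qed

\medskip
Part (a) shows that for a skewed baseline, as in Examples 1 and 2, the rate in Theorem 2 at $L=w$, $\delta=w^{-1/2}$ is optimal up to the logarithmic factor. Part (b) and Theorem 3 with $\delta=0$ give our main conclusion.

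\medskip
\noindent{\bf Corollary 2.} {\it For a non-normal family and curves in $\mathcal H(\beta,M)$, the smallest maximal error of an online transformation, in either direction, tends to zero if and only if $\beta>1/2$. In that case it has exact order $n^{-(2\beta-1)/(4\beta+2)}$, and so does the smallest maximal error of an unrestricted transformation.}

\medskip
We close with the limits of these results. The transformations are randomized. Their constants and the power of the logarithm have not been optimized, so we make no numerical claim for small windows. The bounds say nothing about the POD of jumps of fixed size. Multi-parameter families are not covered, because the embedding used in Section 2 is one-dimensional.

\section*{References}
\begin{description}
\item[{\rm Bartl, D., Beiglb\"ock, M., Pammer, G., Schrott, S., Zhang, X., 2025.}] The Wasserstein space of stochastic processes in continuous time. arXiv:2501.14135.
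\item[{\rm Brown, L. D., Carter, A. V., Low, M. G., Zhang, C.-H., 2004.}] Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. {\em Annals of Statistics} {\bf 32}, 2074--2097.
\item[{\rm Brown, L. D., Zhang, C.-H., 1998.}] Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. {\em Annals of Statistics} {\bf 26}, 279--287.
\item[{\rm Conover, W. J., Tercero, V. G., Cordero-Franco, A. E., 2017.}] The sequential normal scores transformation. arXiv:1705.03496.
\item[{\rm Grama, I., Nussbaum, M., 1998.}] Asymptotic equivalence for nonparametric generalized linear models. {\em Probability Theory and Related Fields} {\bf 111}, 167--214.
\item[{\rm Greenshtein, E., 1996.}] Comparison of sequential experiments. {\em Annals of Statistics} {\bf 24}, 436--448.
\item[{\rm Kallenberg, O., 2002.}] {\em Foundations of Modern Probability}, 2nd ed. Springer, New York.
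\item[{\rm Koml\'os, J., Major, P., Tusn\'ady, G., 1975.}] An approximation of partial sums of independent RV's and the sample DF. I. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} {\bf 32}, 111--131.
\item[{\rm Le Cam, L., 1986.}] {\em Asymptotic Methods in Statistical Decision Theory.} Springer, New York.
\item[{\rm Lehec, J., 2013.}] Representation formula for the entropy and functional inequalities. {\em Annales de l'Institut Henri Poincar\'e (B)} {\bf 49}, 885--899.
\item[{\rm Norberg, E., 2002.}] Comparison of statistical experiments with filtered probability spaces. {\em Statistics and Decisions} {\bf 20}.
\item[{\rm Nussbaum, M., 1996.}] Asymptotic equivalence of density estimation and Gaussian white noise. {\em Annals of Statistics} {\bf 24}, 2399--2430.
\item[{\rm Ray, K., Schmidt-Hieber, J., 2018.}] The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. {\em Mathematical Statistics and Learning} {\bf 1}, 101--170.
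\item[{\rm Rio, E., 2009.}] Moment inequalities for sums of dependent random variables under projective conditions. {\em Journal of Theoretical Probability} {\bf 22}, 146--163.
\item[{\rm Wu, Y., 2022.}] Sequential detection of transient signals with exponential family distribution. arXiv:2206.11471.
\item[{\rm Wu, Y., Siegmund, D., 2022.}] Sequential detection of transient signals in high dimensional data stream. arXiv:2206.11731.
\end{description}

\section*{Note on Sources}
Localizing around a pilot estimate is a standard step in the equivalence literature cited above. Skorokhod embedding was used earlier for offline equivalence by I. Grama and M. H. Neumann (2006), Asymptotic equivalence of nonparametric autoregression and nonparametric regression, {\em Annals of Statistics} {\bf 34}, 1701--1732. Serving several jobs at fractional speeds is the processor sharing idea of queueing theory.

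\end{document}
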